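# Learning K Latent Factors from Tournaments of K Matches: Exact Thresholds for the BTL-NMF Ranking Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the BTL-NMF ranking model, the players' skills in each tournament are a nonnegative combination of $K$ shared latent factors, with unknown weights specific to that tournament. We ask how short the tournaments can be if the factors are to be learned from many of them. We prove that $K$ matches per tournament are necessary and sufficient to identify the span of the factors. Sufficiency holds for all factors and all distributions of the weights. Necessity holds for almost all factors and every schedule, adaptive or not. Exactly one more match is needed if the number of factors must also be verified. The positive results rest on an identity for a winner-stays-on contest between two random teams, which yields a closed-form estimator with polynomial sample complexity. In contrast, for $K\ge2$, joint maximum likelihood is inconsistent for some population under every format of bounded length.

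## 1 Introduction

Playing conditions at a tennis tournament change from one edition to the next, and each edition contains only a limited number of matches. A longer archive therefore gives us more tournaments, but no more information about any one of them. We study what such an archive can reveal about the latent variables that govern the players' performances.

Our starting point is the model of Xia, Tan, Filstroff and Févotte [1], which joins the *Bradley-Terry-Luce* (BTL) model [2,3] to *nonnegative matrix factorization* (NMF) [4]. There are $N$ players and $M$ tournaments. In a tournament with skill vector $\lambda$, the matches are independent and

$$\Pr(i\text{ beats }j)=p_{ij}(\lambda):=\frac{\lambda_i}{\lambda_i+\lambda_j}.$$

The skill vectors are the rows of $\mathbf\Lambda=\mathbf W\mathbf H$. The $K$ rows of $\mathbf H\in\mathbb R_+^{K\times N}$ are the *factors*, such as skill on clay. Row $m$ of $\mathbf W\in\mathbb R_+^{M\times K}$ holds the *weights* of tournament $m$. In [1], ten years of each tournament are pooled into one row, and the likelihood is maximized jointly over $\mathbf W$ and $\mathbf H$.

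Suppose instead that every row contributes at most $n$ matches and $M\to\infty$. Each new row brings at most $n$ bits and, after scaling, $K-1$ new real unknowns. No row of $\mathbf W$ can be estimated consistently, so this is an incidental parameter problem in the sense of Neyman and Scott [5]. Is there a finite $n$ for which the factors can still be learned exactly, and if so, what is the smallest one?

### 1.1 Main Contributions

**Thresholds:** For all $N>K\ge1$, we determine the least number of matches per tournament for two tasks.

| Task | Least number | Sufficiency | Necessity |
|---|---|---|---|
| Identify the span of the factors, given that there are at most $K$ | $K$ | Theorem 1(a) | Theorem 3 |
| Decide whether that span has dimension at most $K$ | $K+1$ | Theorem 1(b) | Theorem 4 |

Neither number depends on $N$. Under the usual separability condition of NMF, the span determines the factors themselves.

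**Algorithm:** We split $K+1$ players into two teams by coin flips and let the winner of each match stay on court. The correlations between the coin flips and the last survivor are third moments of the skill vector, all with the same positive weight (Lemma 1). The factor span is then obtained by solving $K\times K$ linear systems. For well-conditioned instances, accuracy $\varepsilon$ needs $O(K^6N\varepsilon^{-2}\log N)$ tournaments (Theorem 2).

**Maximum Likelihood:** For $2\le K<N$ and every format of bounded length, we construct a population for which the row space of the joint maximum likelihood estimate stays a fixed distance from the truth (Theorem 5).

### 1.2 Related Work

The guarantees in [1] concern convergence of an optimization algorithm to stationary points. The work closest to our question comes from binary panel data. Chamberlain [6] connected identification with linear dependence among the outcome probabilities, and Bonhomme [7] developed a general method for finding moment restrictions that are free of the incidental parameters. The proofs of Theorems 3 and 4 use this connection. Their new ingredient is Lemma 2.

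Davezies, D'Haultfœuille and Mugnier [8] found a determinantal restriction that uses $\tau+1$ periods when the odds are a sum of $\tau$ exponentials. It is the analogue of playing several matches against one common opponent, and it suggests $K$ as a candidate threshold. Such a restriction is a signed average that can also vanish at a wrong parameter, and their identification results rely on conditions on covariates. Our identity produces a sum of squares, which is why Theorem 1 has no exceptional cases.

Low-rank models for the *logarithms* of the skills are studied in [9,10], where the aim is to estimate the individual rows. For learning a shared metric on items with known features in $\mathbb R^d$, Canal et al. [11] show that order $d$ comparisons per user suffice, and Wang, So and Korlakai Vinayak [12] show that $d$ do not. That threshold concerns noiseless real-valued responses, whereas we observe noisy bits and have no features. Aiyer and Shao [13] show that ranking by average log-skill with gap $\Delta$ requires $\Theta(\log(1/\Delta))$ repeated comparisons per context. Our thresholds do not depend on the accuracy. Mixtures of $K$ BTL models [14,15] are the special case in which every tournament uses a single factor.

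The winner-stays-on contest is the *gladiator game* of Kaminsky, Luks and Nelson [16], and its representation by exponential lifetimes is theirs; see also [17]. To our knowledge, its use with random teams to measure moments of the skills is new.

### 1.3 Paper Outline

Sec. 2 defines populations and formats. Sec. 3 proves the positive results and presents the estimator. Sec. 4 gives the matching lower bounds and the comparison to maximum likelihood, and Sec. 5 lists open questions. Three longer proofs appear in the supplementary material that follows Sec. 5.

## 2 Problem Setup, Formats, and Likelihood

### 2.1 Populations and the Factor Space

Throughout, $N>K\ge1$ and $\mathbb R_{++}=(0,\infty)$. For a set $A$ of players, $x_A$ is the restriction of a vector $x$ to $A$, and $V_A:=\{x_A:x\in V\}$.

A *population* is a probability distribution $\mu$ on $\mathbb R_{++}^N$. Except in Theorem 2, the rows of $\mathbf\Lambda$ are independent draws from $\mu$. The *factor space* $V(\mu)$ is the smallest linear subspace of $\mu$-probability one. A *BTL-NMF population with $K$ factors* is a population that is the law of $w\mathbf H$, for a fixed $\mathbf H\in\mathbb R_+^{K\times N}$ and a random row vector $w\in\mathbb R_+^K$. Then $\dim V(\mu)\le K$. If $w$ is not confined to a linear hyperplane, $V(\mu)$ is the row space of $\mathbf H$.

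We take $V(\mu)$ as the target because NMF need not be unique even when $\mathbf\Lambda$ is known. Suppose, however, that $\mathbf H$ is *separable* [18], meaning that for each $k$ some column of $\mathbf H$ is positive in row $k$ and zero elsewhere. Then $c\mathbf H\ge0$ forces $c\ge0$. The factors therefore generate the extreme rays of the nonnegative part of the row space, and are determined up to order and scale. Both coefficient matrices reported for $K=2$ in [1] are separable.

### 2.2 Likelihood of a Format

A *format with $n$ matches* is a rule that repeatedly selects the next pair of players, and stops after at most $n$ matches. It may use external randomness and earlier results, but it does not see $\lambda$. The *record* of a tournament consists of the external randomness and the results.

Given the external randomness, a feasible sequence of results "$i_t$ beats $j_t$" has likelihood

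$$\mathbb E_\mu\prod_t p_{i_tj_t}(\lambda).\tag{1}$$

Let $\mathcal F_n$ be the linear span of all products of at most $n$ of the functions $p_{ij}$, including the empty product $1$. We call $\mu$ and $\mu'$ *$n$-equivalent* if $\mathbb E_\mu Q=\mathbb E_{\mu'}Q$ for all $Q\in\mathcal F_n$.

By (1), $n$-equivalent populations give the same distribution of records under every format with $n$ matches. This remains true if each format is chosen after seeing the earlier tournaments. No number of such tournaments can tell the two populations apart.

## 3 Algorithm and Identification Guarantees

We first describe a format and compute its moments. We then use them to identify and to estimate the factor space.

### 3.1 The Random Relay

Fix a *field* $A$ of $K+1$ players. Independent fair signs $\sigma_a\in\{\pm1\}$, $a\in A$, divide the field into two teams, and each team is put in uniformly random order. The first players of the two teams meet. The loser is eliminated and replaced by the next member of the same team, while the winner stays on. Play stops when a team is exhausted, and no match is played if a team is empty. We call this format the *relay*. It has at most $K$ matches.

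For $c\in A$, let $Z_c$ be the size of the team of $c$ if $c$ is the only player of $A$ not eliminated, and let $Z_c=0$ otherwise. Thus $0\le Z_c\le K$, and at most one $Z_c$ is nonzero.

**Lemma 1.** *For all $a,b,c\in A$ with $a\ne b$,*

$$-\mathbb E[\sigma_a\sigma_bZ_c\mid\lambda]=\psi(\lambda_A)\,\lambda_a\lambda_b\lambda_c,\qquad \psi(\lambda_A):=\frac1{2\pi}\int_{\mathbb R}\frac{s^2\,ds}{\prod_{j\in A}(1+s^2\lambda_j^2)}>0.\tag{2}$$

*Proof.* Following [16], give player $j$ the stamina $\lambda_jE_j$, where the $E_j$ are independent exponential variables of mean one. During a match both players lose stamina at unit rate, and the first to run out is eliminated. Player $i$ outlasts player $j$ with probability $p_{ij}$. By memorylessness, given the results so far, the winner's remaining stamina has its original distribution. This construction therefore realizes the relay.

Fix $\lambda$, $\sigma$ and $c$. Let $D$ be the total stamina of the opposing team minus that of the teammates of $c$. Up to a null event, $c$ is the sole survivor exactly when $c$ is last in the team and $0<D<\lambda_cE_c$. The probability of being last is the reciprocal of the team size, so

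$$\mathbb E[Z_c\mid\lambda,\sigma]=\mathbb E\big[e^{-D/\lambda_c}\mathbf 1\{D>0\}\big].$$

Put $S:=\sum_{j\in A}\sigma_j\lambda_jE_j$, so that $\sigma_cS=\lambda_cE_c-D$. The density of $\sigma_cS$ at $x$ is $\lambda_c^{-1}\mathbb E[e^{-(x+D)/\lambda_c}\mathbf 1\{x+D>0\}]$, which is continuous because $D$ has no atoms. Writing $g_\sigma$ for the continuous density of $S$, we obtain

$$\mathbb E[Z_c\mid\lambda,\sigma]=\lambda_c\,g_\sigma(0).$$

The characteristic function of $S$ is integrable since $|A|\ge2$. Fourier inversion gives

$$g_\sigma(0)=\frac1{2\pi}\int_{\mathbb R}\prod_{j\in A}\frac{1+\mathrm i s\sigma_j\lambda_j}{1+s^2\lambda_j^2}\,ds.$$

Multiply by $\sigma_a\sigma_b$ and average over the signs. The only term of the numerator that survives is $-s^2\lambda_a\lambda_b$, which proves (2). ∎

For example, when $K=2$ and $(a,b,c)=(1,2,3)$, four times (2) reads

$$p_{12}p_{31}+p_{21}p_{32}-p_{31}p_{32}=\frac{2\lambda_1\lambda_2\lambda_3}{(\lambda_1+\lambda_2)(\lambda_1+\lambda_3)(\lambda_2+\lambda_3)}.$$

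### 3.2 Identification of the Factor Space

By Lemma 1 and symmetry, the distribution of the relay determines

$$T_{abc}:=\mathbb E_\mu[\psi(\lambda_A)\lambda_a\lambda_b\lambda_c]$$

whenever $a,b,c$ are not all equal. These integrands are at most $K$, so no moment condition on $\mu$ is needed. Only the pure cubes are missing. We can do without them when the skills in the field satisfy a linear relation, and otherwise one extra match makes up for them.

**Theorem 1.** *Let $\mu$ and $\mu'$ be populations with $\dim V(\mu)\le K$, and let the field be a uniformly random set of $K+1$ players.*

*(a) If $\dim V(\mu')\le K$ and the record of the relay has the same distribution under $\mu$ and $\mu'$, then $V(\mu')=V(\mu)$.*

*(b) Add to the relay one match between the two lowest-numbered players of the field. If the record has the same distribution under $\mu$ and $\mu'$, then $V(\mu')=V(\mu)$, with no assumption on $\mu'$.*

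*Proof.* First, every subspace $V$ of dimension at most $K$ satisfies

$$V=\{x: x_A\in V_A\text{ for all }A\text{ with }|A|=K+1\}.\tag{3}$$

To see this, choose a set $B$ of $K$ players such that $v\mapsto v_B$ is injective on $V$. Let $x$ belong to the right side of (3). For each $i\notin B$, some $v^{(i)}\in V$ agrees with $x$ on $B\cup\{i\}$. These vectors agree on $B$, so they coincide, and hence they equal $x$.

(a) Write $V=V(\mu)$ and fix $A$. We claim that $V_A$ is spanned by the observable vectors

$$t_{ab}:=(T_{abc})_{c\in A}=\mathbb E_\mu[\psi\lambda_a\lambda_b\,\lambda_A],\qquad a\ne b.$$

They lie in $V_A$, since $\lambda_A\in V_A$ almost surely. Conversely, let $x\in\mathbb R^A$ be orthogonal to all of them. Since $\dim V_A<|A|$, there is a nonzero $z\perp V_A$. Choose $a$ with $z_a\ne0$ and put $y:=x-(x_a/z_a)z$. Then $y_a=0$, and $y\cdot\lambda_A=x\cdot\lambda_A$ almost surely. Hence

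$$\mathbb E_\mu\big[\psi\lambda_a(x\cdot\lambda_A)^2\big]=\mathbb E_\mu\big[\psi\lambda_a(y\cdot\lambda_A)(x\cdot\lambda_A)\big]=\sum_{b\ne a}y_b\,(x\cdot t_{ab})=0.$$

As $\psi\lambda_a>0$, we get $x\perp V_A$, which proves the claim. The same claim holds for $\mu'$, so (3) gives $V(\mu')=V$.

(b) Let $u,v\in A$ play the extra match, and put $\omega:=\psi\lambda_u\lambda_v/(\lambda_u+\lambda_v)>0$. Then

$$\omega\lambda_a\lambda_b=(\psi\lambda_a\lambda_b\lambda_u)\,p_{vu}\quad\text{for }(a,b)\ne(u,u),\qquad \omega\lambda_u^2=(\psi\lambda_u^2\lambda_v)\,p_{uv}.$$

Each expression in parentheses is covered by Lemma 1, and the extra match is independent of the relay given $\lambda$. The distribution of the record thus determines the whole matrix $(\mathbb E[\omega\lambda_a\lambda_b])_{a,b\in A}$. For any population, the range of this matrix is the projection of the factor space onto $A$.

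Therefore $V(\mu')_A=V(\mu)_A$ for all $A$. If $V(\mu')$ had dimension greater than $K$, it would project onto some $\mathbb R^A$, which $V(\mu)$ does not. So $\dim V(\mu')\le K$, and (3) applies to both spaces. ∎

Part (a) also holds for two simpler formats. The first plays $K$ independent, uniformly random pairs. The second is a knockout on a random field, in which each match is between two uniformly chosen survivors. Indeed, each $T_{abc}$ is a known linear combination of terms (1), taken over sequences of $K$ results in which nobody plays after losing. In either format, the probability of such a sequence is (1) times a known positive constant.

### 3.3 Summary of Algorithm and Rate of Convergence

An estimator need not visit all fields, and the rows of $\mathbf\Lambda$ need not be random. Suppose that $\mathbf\Lambda$ has rank $K$ and that we know a set $B$ of $K$ *seeds* whose columns $\mathbf\Lambda_B$ are linearly independent. For almost every $\mathbf H$, any $K$ players will do. Each column $i\notin B$ equals $\mathbf\Lambda_B\beta_i$ for a unique $\beta_i\in\mathbb R^K$, and the row space of $\mathbf\Lambda$ is

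$$\{x:x_i=x_B\beta_i\text{ for all }i\notin B\}.$$

The normal equations for $\beta_i$, weighted by $\psi\lambda_i$, contain no pure cube. Lemma 1 therefore estimates them without bias.

> **Algorithm 1.** Relay estimator of the factor space
>
> **Input:** Seeds $B$ and the number of tournaments $M$.
>
> **Init:** $\mathbf G_i=0\in\mathbb R^{B\times B}$ and $g_i=0\in\mathbb R^B$ for all $i\notin B$.
>
> **For** $m=1,\dots,M$:
> 1. Draw $i\notin B$ uniformly and play the relay on $B\cup\{i\}$.
> 2. For all $a,b\in B$, subtract $\sigma_i\sigma_aZ_b$ from $[\mathbf G_i]_{ab}$.
> 3. For all $a\in B$, subtract $\sigma_i\sigma_aZ_i$ from $[g_i]_a$.
>
> **Return** $\hat\beta_i=\mathbf G_i^{-1}g_i$ for all $i\notin B$.

Scaling a row does not change any winning probability, so we may assume that all skills are at most one.

**Theorem 2.** *Let $\mathbf\Lambda$ be any matrix of rank $K$ with entries in $[1/\kappa,1]$ and with $M^{-1}\mathbf\Lambda_B^T\mathbf\Lambda_B\succeq\gamma\mathbf I$, where $\gamma>0$. There is an absolute constant $C$ such that, for $\varepsilon,\delta\in(0,1)$, if*

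$$M\ge\frac{C\kappa^2K^6N}{\gamma^2\varepsilon^2}\log\frac N\delta,$$

*then with probability at least $1-\delta$, all the $\mathbf G_i$ are invertible and $\|\hat\beta_i-\beta_i\|_2\le\varepsilon(1+\|\beta_i\|_2^2)^{1/2}$ for all $i\notin B$.*

The proof is in Sec. S-1. When all skills are equal, any particular sequence of $K$ results has probability $2^{-K}$. The bound is nevertheless polynomial in $K$, because the relay aggregates exponentially many sequences and $\psi$ is at least of order $K^{-3/2}$.

## 4 Lower Bounds and Discussion

We now show that neither part of Theorem 1 can be achieved with fewer matches. We then examine maximum likelihood.

### 4.1 Generic Factor Spaces

Call the hyperplanes $\{x_i=\pm x_j\}$, $i\ne j$, *walls*. A subspace $V$ of dimension $K$ is *generic* if

$$\dim(V\cap L)=\max\{K-\operatorname{codim}L,0\}$$

for every intersection $L$ of walls. There are finitely many such $L$, so every $\mathbf H$ outside a proper algebraic set has a generic row space of dimension $K$. A nonzero generic subspace lies in no wall, so the functions in $\mathcal F_n$ restrict to rational functions on it.

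**Lemma 2.** *Let $V\subset\mathbb R^N$ be generic of dimension $K$.*

*(a) If $Q\in\mathcal F_{K-1}$ vanishes on $V$, then $Q=0$.*

*(b) Let $N=K+1$ and $V=\{\ell=0\}$ for a linear form $\ell$. If $Q\in\mathcal F_K$ and $Q/\ell^2$ has no pole along $V$, then $Q=0$.*

Thus no nontrivial statistic of $K-1$ matches has mean zero throughout $V$. When $V$ is a hyperplane, the mean of a statistic of $K$ matches can vanish there only to first order. The proof, given in Sec. S-2, extends $Q$ to negative skills and studies its poles along the walls.

### 4.2 Tournaments with K − 1 Matches

Part (a) of the lemma allows any small change in the factors to be hidden by a change in the distribution of the weights.

**Theorem 3.** *Let $\mathbf H\in\mathbb R_+^{K\times N}$ have no zero column and a generic row space of dimension $K$. Let $w$ have a density on $\mathbb R_{++}^K$. For every nonnegative $\mathbf H'$ sufficiently close to $\mathbf H$, there is a random vector $w'$ with a density on $\mathbb R_{++}^K$ such that the laws of $w\mathbf H$ and $w'\mathbf H'$ are $(K-1)$-equivalent.*

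*Proof.* Let $f$ be a column vector whose entries form a basis of $\mathcal F_{K-1}$. It is bounded and continuous on $\mathbb R_{++}^N$. By dominated convergence,

$$r(\mathbf H'):=\mathbb E f(w\mathbf H')\qquad\text{and}\qquad\Gamma(\mathbf H'):=\mathbb E\big[f(w\mathbf H')f(w\mathbf H')^T\big]$$

are continuous at $\mathbf H$.

Suppose $c^T\Gamma(\mathbf H)c=0$. Then the rational function $w\mapsto c^Tf(w\mathbf H)$ vanishes on a set of positive Lebesgue measure, and hence identically. Lemma 2(a) gives $c=0$. So $\Gamma(\mathbf H')$ is invertible near $\mathbf H$, and

$$c':=\Gamma(\mathbf H')^{-1}\big(r(\mathbf H)-r(\mathbf H')\big)\longrightarrow0\qquad\text{as }\mathbf H'\to\mathbf H.$$

Multiply the density of $w$ by $1+c'^Tf(w\mathbf H')$, which is positive when $\mathbf H'$ is close to $\mathbf H$. Under the resulting measure, $f(w\mathbf H')$ integrates to $r(\mathbf H')+\Gamma(\mathbf H')c'=r(\mathbf H)$. Since $1\in\mathcal F_{K-1}$, this measure has total mass one, and we take it as the law of $w'$. ∎

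Because $N>K$, such an $\mathbf H'$ can have a different row space from $\mathbf H$. Hence no format with $K-1$ matches identifies the factor space.

Assuming separability does not help. The row spaces of the matrices $[\mathbf I_K\ \ \mathbf H_2]$ with $\mathbf H_2>0$ form an open set of subspaces, so almost all of them are generic. The matrix $\mathbf H'$ can be taken of the same form.

### 4.3 Verifying the Number of Factors

Theorem 1(a) assumes that there are at most $K$ factors. Tournaments of $K$ matches cannot always verify this assumption.

**Theorem 4.** *For all $N>K\ge1$, there are two $K$-equivalent BTL-NMF populations, with $K$ and $K+1$ factors, whose factor spaces have dimensions $K$ and $K+1$ respectively. When $N=K+1$, the first can be the law of any $w\mathbf H$ as in Theorem 3.*

*Proof.* Let $N=K+1$, let $\mu$ be the law of $w\mathbf H$, and write $V(\mu)=\{\ell=0\}$. Let $f$ list a basis of $\mathcal F_K$. Let $\mathcal C$ be the cone of finite nonnegative combinations of the vectors $f(\lambda)$, $\lambda\in\mathbb R_{++}^N$. It has nonempty interior because the entries of $f$ are linearly independent.

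We claim that $r:=\mathbb E_\mu f$ is an interior point of $\mathcal C$. Otherwise, separation gives a nonzero $Q\in\mathcal F_K$ with $Q\ge0$ on $\mathbb R_{++}^N$ and $\mathbb E_\mu Q\le0$. Then $Q=0$ almost surely, so $Q$ vanishes on $V(\mu)$ as in the previous proof. Each positive point of $V(\mu)$ minimizes $Q$, so the gradient of $Q$ also vanishes there. These points form a relatively open subset of $V(\mu)$, and hence $\ell^2$ divides the numerator of $Q$. This contradicts Lemma 2(b).

Choose linearly independent positive vectors $x^{(1)},\dots,x^{(N)}$. For small $t>0$, we have $r-t\sum_kf(x^{(k)})\in\mathcal C$. Thus $r=\int f\,d\mu'$ for a finitely supported positive measure $\mu'$ that gives positive mass to every $x^{(k)}$. Its total mass is one because $1\in\mathcal F_K$. It is a BTL-NMF population with coefficient matrix $\mathbf I_{K+1}$ and factor space $\mathbb R^{K+1}$, and it is $K$-equivalent to $\mu$.

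For larger $N$, add copies of player 1 to both populations. Every new function $p_{ij}$ is either an old one or the constant $1/2$, so the populations remain $K$-equivalent. ∎

### 4.4 Comparison to Maximum Likelihood

Finally, consider maximizing the likelihood of all the matches over positive matrices $\hat{\mathbf\Lambda}=\hat{\mathbf W}\hat{\mathbf H}$, with nonnegative factors of inner dimension $K$. This is the objective of [1]. The supremum need not be attained, so we allow approximate maximizers.

**Theorem 5.** *Let $2\le K<N$, and fix a format with $n$ matches that plays at least one match with positive probability. There are a constant $c>0$ and a BTL-NMF population $\mu$ with $K$ factors and $\dim V(\mu)=K$ for which the following holds almost surely for all large $M$. If the log-likelihood of $\hat{\mathbf\Lambda}$ is within $cM$ of the supremum, then its row space contains a unit vector at distance at least $1/(3\sqrt N)$ from $V(\mu)$.*

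The proof is in Sec. S-3. A factor can be spent on fitting the chance results between two closely matched players, and this gains a constant amount of log-likelihood per tournament on average. The failure occurs even for the relay, whose records do determine $V(\mu)$.

The population in the proof has widely separated skills. The theorem is a worst-case statement as $M\to\infty$, and makes no claim about the pooled datasets of [1].

## 5 Conclusion and Future Work

We showed that the span of $K$ latent factors can be learned from tournaments of $K$ matches and no fewer, and that verifying the number of factors costs exactly one more match. At the first threshold, a moment estimator has polynomial sample complexity, while joint maximum likelihood can be inconsistent.

Three questions remain. Our positive results use random pairings or random teams, and we do not know whether the balanced brackets used in tennis identify every factor space. Theorem 4 covers almost all factors only when $N=K+1$, and it is open whether this extends to larger $N$. Finally, we have not optimized the factor $K^6$ in Theorem 2.

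## Supplementary Material

### S-1 Proof of Theorem 2

We use the matrix Bernstein inequality [19, Theorem 1.6]. Let $Y_m$ be independent $d_1\times d_2$ matrices with mean zero and spectral norm at most $R$. If both $\|\sum_m\mathbb EY_mY_m^T\|$ and $\|\sum_m\mathbb EY_m^TY_m\|$ are at most $\nu$, then

$$\Pr\Big(\Big\|\sum_mY_m\Big\|\ge s\Big)\le(d_1+d_2)\exp\Big(-\frac{s^2/2}{\nu+Rs/3}\Big).$$

Fix $i\notin B$ and let $A=B\cup\{i\}$. If tournament $m$ uses player $i$, let $X_m\in\mathbb R^{B\times A}$ have entries $-(N-K)\sigma_i\sigma_aZ_c$. Otherwise let $X_m=0$. Write

$$\bar X:=M^{-1}\sum_mX_m=[\hat{\mathbf G}\ \ \hat g],$$

which is a positive multiple of $[\mathbf G_i\ \ g_i]$. By Lemma 1, $\mathbb E\bar X=[\mathbf G\ \ \mathbf G\beta_i]$, where

$$\mathbf G=\frac1M\sum_m\psi(\lambda_{m,A})\,\lambda_{mi}\,\lambda_{m,B}^T\lambda_{m,B}$$

and $\lambda_m$ is row $m$ of $\mathbf\Lambda$.

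Since $1+s^2\lambda_{mj}^2\le e^{s^2}$, we have

$$\psi\ge\frac1{2\pi}\int_{\mathbb R} s^2e^{-(K+1)s^2}ds=\frac1{4\sqrt\pi(K+1)^{3/2}}.$$

Hence $\mathbf G\succeq\eta\mathbf I$ with $\eta:=\gamma/(4\sqrt\pi\kappa(K+1)^{3/2})$. Here $\eta\le1$, because $\gamma\le1\le\kappa$.

The matrix $X_m$ has at most one nonzero column, so $\|X_m\|\le(N-K)K^{3/2}$. It is nonzero with probability at most $1/(N-K)$, so $\mathbb E\|X_m\|^2\le NK^3$. Apply Bernstein's inequality to $Y_m=X_m-\mathbb EX_m$, with $R=2NK^{3/2}$ and $\nu=MNK^3$. For $0<t\le1$,

$$\Pr(\|\bar X-\mathbb E\bar X\|\ge t)\le(2K+1)\exp\big(-Mt^2/(4NK^3)\big).$$

Take $t=\varepsilon\eta/2$. For a sufficiently large absolute constant $C$, the right side is at most $\delta/N$. Outside this event, the least singular value of $\hat{\mathbf G}$ is at least $\eta/2$, and

$$\|\hat{\mathbf G}(\hat\beta_i-\beta_i)\|_2=\Big\|(\bar X-\mathbb E\bar X)\binom{-\beta_i}{1}\Big\|_2\le\frac{\varepsilon\eta}2\big(1+\|\beta_i\|_2^2\big)^{1/2}.$$

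A union bound over $i$ completes the proof. ∎

### S-2 Proof of Lemma 2

We enlarge $\mathcal F_n$ to a class that is preserved by taking residues. Let $\mathcal S_n^N$ be the span of products of at most $n$ functions $x_k/(x_k\pm x_l)$, $k\ne l$, in $N$ variables. Its elements are homogeneous of degree zero and have poles only along walls. We use the fact that a homogeneous rational function without poles is a polynomial. It is therefore constant if its degree is zero, and zero if its degree is negative.

**Restriction to a wall.** Consider a wall $P=\{x_j=\zeta x_i\}$, where $i<j$ and $\zeta=\pm1$. Identify $P$ with $\mathbb R^{N-1}$ by dropping $x_j$, and define $u=u_P$ by $x_j=\zeta x_i(1-u)$. We need two facts.

*(F1) If $Q\in\mathcal S_n^N$, its pole along $P$ has order at most $n$. For $1\le r\le n$, the coefficient of $u^{-r}$ in its Laurent expansion belongs to $\mathcal S_{n-r}^{N-1}$.*

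Since $x_k/(x_k\pm x_l)+x_l/(x_l\pm x_k)=1$, we may assume that $x_j$ is never a numerator. The factors involving $x_j$ are then of three kinds:

$$\frac1u,\qquad\frac1{2-u},\qquad\frac{x_l}{x_l\pm x_i(1-u)}=\sum_{k\ge0}q(1-q)^ku^k,\quad\text{where } q=\frac{x_l}{x_l\pm x_i},\ l\ne i,j.$$

So in every factor other than $1/u$, the coefficient of $u^k$ lies in $\mathcal S_{k+1}^{N-1}$. Consider a product $u^{-a}R$, where $R$ consists of at most $n-a$ such factors. Its coefficient of $u^{-r}$ is zero if $a<r$. Otherwise it is the coefficient of $u^{a-r}$ in $R$, which lies in $\mathcal S^{N-1}_{(n-a)+(a-r)}$. This proves (F1).

*(F2) If $V$ is generic of dimension $K\ge2$, then $V\cap P$ is generic of dimension $K-1$ in $P$. The points that lie on no other wall are dense in $V\cap P$.*

Indeed, an intersection of walls in $P$ is an intersection of walls in $\mathbb R^N$ whose codimension is larger by one. Also, $\dim(V\cap P\cap P')=K-2$ for every other wall $P'$.

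**Proof of (a).** We prove the statement for all $Q\in\mathcal S^N_{K-1}$, by induction on $K$. If $K=1$, or if $Q$ has no poles, then $Q$ is constant and hence zero.

Otherwise $K\ge2$, and $Q$ has a pole of some order $r\ge1$ along a wall $P$. By (F1), $(u^rQ)|_P$ is a nonzero element of $\mathcal S^{N-1}_{K-2}$. The function $u^rQ$ is regular at each point of $P$ that lies on no other wall. (At such a point $x_i\ne0$, since otherwise it would lie on $\{x_j=-\zeta x_i\}$.) Since $u^rQ$ vanishes on $V$, continuity and (F2) show that $(u^rQ)|_P$ vanishes on $V\cap P$. This contradicts the induction hypothesis.

**Proof of (b).** We prove the following claim by induction on $N\ge2$.

*Let $V=\{\ell=0\}$ be a generic hyperplane, and let $Q\in\mathcal S^N_{N-1}$. If $\phi:=Q/\ell^2$ has no pole along $V$, then $\phi$ is even in each variable.*

The function $\phi$ has degree $-2$, and its poles lie only on walls. For $N=2$ they are at most simple, so $\phi$ is a constant multiple of $1/(x_1^2-x_2^2)$, which is even in each variable.

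Let $N\ge3$. Suppose that $Q$ had a pole of order $r\ge2$ along a wall $P$. As in the proof of (a), $(u^rQ)|_P$ would be a nonzero element of $\mathcal S^{N-1}_{N-3}$ vanishing on $V\cap P$, which is generic of dimension $N-2$. We have just shown that this is impossible. Hence all poles of $Q$ and of $\phi$ are simple.

Write $\operatorname{Res}_P\phi:=(u_P\phi)|_P$. By (F1),

$$(\ell|_P)^2\operatorname{Res}_P\phi=(u_PQ)|_P\in\mathcal S^{N-1}_{N-2}.$$

By (F2), $\operatorname{Res}_P\phi$ is regular on a dense subset of $V\cap P$, so it has no pole along $V\cap P$. The induction hypothesis shows that every residue of $\phi$ is even in each of its variables.

For $\tau\in\{\pm1\}^N$, put $\phi^\tau(x):=\phi(\tau_1x_1,\dots,\tau_Nx_N)$. The residue of $\phi^\tau$ along $\{x_j=\zeta x_i\}$ is the residue of $\phi$ along $\{x_j=\zeta\tau_i\tau_jx_i\}$, with the signs of some variables changed. It is therefore also even in each variable. Now decompose

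$$\phi=\sum_{J\subseteq\{1,\dots,N\}}\phi_J,\qquad\phi_J:=2^{-N}\sum_\tau\Big(\prod_{k\in J}\tau_k\Big)\phi^\tau.$$

Each $\phi_J$ has degree $-2$ and at most simple poles, all on walls, and its residues are even in each variable. On the other hand, $\phi_J$ is odd in $x_k$ for each $k\in J$. Its residue along $\{x_j=\pm x_i\}$ is thus odd in $x_k$ for each $k\in J\setminus\{i,j\}$. Consequently, this residue vanishes unless $J\subseteq\{i,j\}$. There are three cases with $J\ne\emptyset$.

1. If $|J|$ is odd, then $\phi_J=0$ because $\phi(-x)=\phi(x)$.
2. If $|J|\ge4$, then $\phi_J$ has no poles, so it is zero.
3. If $J=\{i,j\}$, then $\phi_J$ is a constant multiple of $1/(x_i^2-x_j^2)$. It is also odd in $x_i$, so it is zero.

Hence $\phi=\phi_\emptyset$, which proves the claim.

Finally, let $Q\in\mathcal F_{N-1}$. Then $\phi$ has no pole along any wall $\{x_i=x_j\}$. By evenness, it has none along $\{x_i=-x_j\}$ either. So $\phi=0$, and $Q=0$. ∎

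### S-3 Proof of Theorem 5

Relabel the players so that 1 and 2 meet in the first match with probability $\rho>0$. Define $c$ by $3c=\rho\,9^{-n}\log(3/2)$.

**The population.** For $0<\theta\le\min\{1/2,n^{-2}\}$, to be fixed below, let

$$x^\theta:=\Big(1+\sum_{k=1}^{N-2}\theta^k,\ 1,\ \theta,\ \dots,\ \theta^{N-2}\Big).$$

Its first coordinate lies in $[1,2]$, and it belongs to the hyperplane $U:=\{x_1=x_2+\dots+x_N\}$. Since $\dim U\ge K$, we can choose $K$ linearly independent vectors in $U$ whose coordinates are within a factor 2 of those of $x^\theta$. Take them as the factors, and let $\mu$ be uniform on them. Then $V(\mu)\subseteq U$ has dimension $K$.

For each of these vectors, player 2 beats player 1 with probability at least $1/9$. For any other pair $i<j$, call a win by $j$ an *upset*. It has probability at most $4\theta$.

In a given tournament, let $a$ be the number of wins of 1 over 2, and $b$ the number of wins of 2 over 1. Put

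$$L^*:=\sup_{0<p<1}\log\big(p^b(1-p)^a\big),\qquad \mathcal E:=\{a=0,\ b\ge1\}.$$

Then $\Pr(\mathcal E)\ge\rho\,9^{-n}$.

**Rows with $x_2\le2x_1$.** Such a row gives player 2 a winning probability of at most $2/3$ against player 1. Its log-likelihood for the tournament is therefore at most $L^*-\log(3/2)\mathbf 1_{\mathcal E}$. The mean of this bound is at most $\mathbb EL^*-3c$.

**A competitor with two factors.** For each tournament, take the row $x^\theta$ and replace its second coordinate by $t\,x_1^\theta$, where

$$t=\begin{cases}b/a&\text{if }a,b\ge1,\\ \theta^{-1/2}&\text{if }a=0,\\ \theta^{1/2}&\text{if }a\ge1,\ b=0.\end{cases}$$

All these rows are positive. They are nonnegative combinations of $x^\theta-e_2$ and the coordinate vector $e_2$, so they form an admissible matrix.

The matches between 1 and 2 contribute at least $L^*-(a+b)\sqrt\theta$ to the log-likelihood. Since $\theta^{1/2}\le t\le\theta^{-1/2}$, every other pair $i<j$ has a fitted ratio $x_j/x_i$ in $[\theta^N,\theta^{1/2}]$. An upset thus costs at most $\log(1+\theta^{-N})$, and any other result for such a pair costs at most $\sqrt\theta$. The mean log-likelihood per tournament is at least

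$$\mathbb EL^*-n\sqrt\theta-4n\theta\log(1+\theta^{-N}).$$

Fix $\theta$ so small that this exceeds $\mathbb EL^*-c$.

**Conclusion.** By the strong law of large numbers, almost surely for all large $M$, the competitor's log-likelihood exceeds by more than $cM$ that of every matrix whose rows all satisfy $x_2\le2x_1$. Each approximate maximizer therefore has a positive row $x$ with $x_2>2x_1$. For this row, $x_1<\|x\|_1/3$, and so

$$\operatorname{dist}(x,V(\mu))\ge\operatorname{dist}(x,U)=\frac{\|x\|_1-2x_1}{\sqrt N}\ge\frac{\|x\|_2}{3\sqrt N}.\qquad∎$$
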